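# Relative-Error Matrix Sketching over Sliding Windows in Optimal Space

Claude

*Autonomous unpublished manuscript*

## Abstract

A sliding-window matrix sketch approximates the matrix $A_W$ formed by the $d$-dimensional rows of the last $N$ time units. The DS-FD algorithm of Yin et al. attains covariance error $\varepsilon\|A_W\|_F^2$ in optimal space. On a full stream, FrequentDirections does better: its error depends only on the rank-$k$ tail of the matrix, and so it yields a $(1+\varepsilon)$ low-rank approximation. The known sliding-window sketches with such a guarantee store $k/\varepsilon^2$ rows times at least two logarithmic factors.

We introduce Tail-FD, a deterministic sketch whose error in each unit direction $x$ is at most $\varepsilon\big(\|A_Wx\|^2+(\|A_W-[A_W]_k\|_F^2+\eta)/k\big)$. For squared row norms in $\{0\}\cup[1,R]$ and $L=\log_2(2NR/\eta)$, it stores
$$O\Big(\frac{kL}{\varepsilon}\big(d+k\min\{k,\,L\log 2L\}\big)\Big)$$
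words. The case $k=1$ implies the guarantee of DS-FD. We also prove a lower bound of $\Omega(dkL/\varepsilon)$ bits, even for randomized algorithms. The sketch is therefore optimal up to the word size when $d\ge k\min\{k,L\log 2L\}$.

## 1 Introduction

**Table 1.** Space for matrix sketching over sliding windows. Here $n$ is the stream length and $\kappa$ is the condition number of the stream. Upper bounds count words and the lower bound counts bits, as in [5, 11, 14].

| Sketch | Error scale | Deterministic | Space |
|---|---|---|---|
| DS-FD, sequence-based [14] | total energy | yes | $O(\frac d\varepsilon\log 2R)$ |
| DS-FD, time-based [14] | total energy | yes | $O(\frac d\varepsilon\log\varepsilon NR)$ |
| Row sampling [1] | rank-$k$ tail | no | $O(\frac{dk}{\varepsilon^2}\log n\log^2\kappa)$ |
| Row sampling, bounded integers [1] | rank-$k$ tail | no | $O(\frac{dk}{\varepsilon^2}\log^2 n)$ |
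| Online coresets [1] | rank-$k$ tail | yes | $O(\frac{dk}{\varepsilon^2}\log^4 n\log^2\kappa)$ |
| **Tail-FD (this paper)** | rank-$k$ tail | yes | $O(\frac{dk}{\varepsilon}L+\frac{k^2}{\varepsilon}L\min\{k,L\log 2L\})$ |
| **Lower bound (this paper)** | rank-$k$ tail | either | $\Omega(\frac{dk}{\varepsilon}L)$ |

Streams of vectors are often too long to store, and often only their recent part matters. The sliding window model [4] captures both constraints. On a full stream, the standard deterministic matrix sketch is FrequentDirections (FD) [7, 5]. Wei et al. [10] adapted it to windows. Yin et al. [14] then reached the optimal space for covariance error $\varepsilon\|A_W\|_F^2$ with DS-FD, which dumps heavy directions as timestamped snapshots, as Lee and Ting [6] did for frequent items. Later work extended DS-FD to matrix products [12, 13] and accelerated its updates [15]. All of these window sketches measure error against the total energy of the window.

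Braverman et al. [1] obtained relative-error low-rank approximation over windows by keeping rescaled input rows. Their bounds, listed in Table 1, are the best we know for that problem. Wang et al. [9] recently reduced the logarithmic overhead of such coresets on insertion-only streams, still with quadratic dependence on $1/\varepsilon$.

**Motivations.** When one direction dominates the window, an error of $\varepsilon\|A_W\|_F^2$ can erase every other principal component. FD avoids this problem. With $O(dk/\varepsilon)$ words it finds a $(1+\varepsilon)$-approximate rank-$k$ subspace [5], and this is optimal up to the word size [11]. We therefore ask: **can a sliding-window sketch have tail-relative error and still cost only one logarithmic factor more than FD?**

The obstacle is repeated compression. In DS-FD the thresholds are scalars that double from level to level. A relative guarantee is measured against a matrix, which may grow in some directions and stay fixed in others. In a fixed direction the errors of successive compressions add up. The usual remedy is to raise the accuracy of every compression, which costs further logarithms.

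### 1.1 Our Contributions

- **A stronger guarantee.** Tail-FD replaces the total energy in the theorems of [14] by the energy in the queried direction plus the rank-$k$ tail (Theorems 3.1 and 4.1). For $k=\eta=1$ it uses $O(\frac d\varepsilon\log 2NR)$ words for every $d$. This is the space of time-based DS-FD whenever $NR\ge\varepsilon^{-2}$.
- **Sliding-window PCA in space linear in $1/\varepsilon$.** The sketch preserves projection costs and yields a $(1+\varepsilon)$ rank-$k$ approximation (Section 5). For integer rows the floor $\eta$ disappears. The leading term improves on the randomized bound of [1] by a factor $\varepsilon^{-1}\log n$, and our algorithm is deterministic.
- **Matching lower bounds.** The leading term is necessary even for randomized algorithms on normalized sequence-based windows (Theorem 6.1). On time-based windows it is necessary even if only a subspace is requested (Theorem 6.2).

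## 2 Preliminaries

### 2.1 Problem Definition

At each time $t$ a row $a_t\in\mathbb R^{1\times d}$ arrives, with $\|a_t\|^2\in\{0\}\cup[1,R]$. At time $T$, the matrix $A_W$ consists of the rows of times $T-N+1,\dots,T$. This is the time-based unnormalized model of [14], which contains its other three models. We write $[A]_k$ for a best rank-$k$ approximation of $A$.

**Problem 1 (Relative-Error Sketching over Sliding Windows).** Given $1\le k\le d$ and $\varepsilon,\eta\in(0,1]$, maintain a sketch that can return, at any time, a matrix $B_W$ such that for all $x\in\mathbb R^d$,
$$\big|\|A_Wx\|^2-\|B_Wx\|^2\big|\le\varepsilon\Big(\|A_Wx\|^2+\frac{\|A_W-[A_W]_k\|_F^2+\eta}{k}\,\|x\|^2\Big).\tag{1}$$

Guarantees of this form are familiar from ridge leverage score sampling [2]. On a nonzero window, (1) implies $\|A_W^\top A_W-B_W^\top B_W\|_2\le2\varepsilon\|A_W\|_F^2$. The term $\|A_Wx\|^2$ cannot be omitted. Without it, the case $d=1$, $\varepsilon<1/2$ would require exact counting over the window, which takes $\Omega(N)$ bits.

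Throughout, $L=\log_2(2NR/\eta)$. As in [14], a word holds a real number or a timestamp, and arithmetic and SVDs are exact. Space means the memory retained between updates. We state scratch space separately.

Write $\|x\|_H^2=x^\top Hx$. For $M\succeq0$, let $\operatorname{tail}_k(M)$ be the sum of all but the $k$ largest eigenvalues. It equals the minimum of $\operatorname{tr}((I-P)M)$ over orthogonal projectors $P$ of rank at most $k$. Hence $\operatorname{tail}_k$ is monotone and superadditive, and
$$\operatorname{tail}_{2k}(M+M')\le\operatorname{tail}_k(M)+\operatorname{tail}_k(M').$$
Also, the $(k+q)$-th largest eigenvalue of $M$ is at most $\operatorname{tail}_k(M)/q$.

A *list* $B$ is a matrix whose rows carry timestamps and are sorted by them. Its rows with timestamp at least $s$ form $B[s]$.

### 2.2 FrequentDirections

An FD *shrink* replaces $Z\succeq0$ by $(Z-\sigma I)_+$, where $\sigma$ is the $\ell$-th largest eigenvalue of $Z$ (zero if $\ell>d$). The result has rank less than $\ell$. The removed part $\Delta$ satisfies $\Delta\succeq0$ and $\|\Delta\|_2\le\operatorname{tr}(\Delta)/\ell$. We call any such matrix *flat*. Sums of flat matrices are flat. The next lemma is the standard FD argument [5].

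**Lemma 1.** If $\Delta$ is flat, $\Delta\preceq M$ and $\ell\ge2k$, then $\|\Delta\|_2\le2\operatorname{tail}_k(M)/\ell$.

*Proof.* Let $P$ project onto the top $k$ eigenvectors of $M$. Then
$$\ell\|\Delta\|_2\le\operatorname{tr}(P\Delta)+\operatorname{tr}((I-P)\Delta)\le k\|\Delta\|_2+\operatorname{tail}_k(M).\qquad\square$$

## 3 Our Method

### 3.1 High-Level Ideas

We separate two costs: the number of stored rows, and the number of $d$-dimensional vectors needed to span them. Most rows are stored as $O(k)$ coordinates in a local basis, so we can afford many of them. Only the bases, and a comparable number of explicit rows, cost $d$ words per vector.

The main step is a way to shrink the bases whose error is a product of two norms, roughly $\varepsilon\sqrt{\omega/k}\,\|x\|\,\|x\|_H$. Here $H$ is the matrix against which error is allowed, and the scalar $\omega$ bounds the tail of the compressed segment. We arrange the segments in an exponential histogram [4] indexed by tail. The factors $\sqrt\omega$ then form a geometric series, even in directions where $H$ does not grow.

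The space given to a segment depends on its leverage relative to newer data. This is the reverse online leverage of [1], which we bound by a log-determinant potential as in [3].

### 3.2 Algorithm Description

The parameters are
$$\mu=\eta/N,\qquad\omega_j=2^j\mu,\qquad J=\lceil\log_2(N^2R/\eta)\rceil+2=O(L),$$
$$p=\lceil5000/\varepsilon\rceil,\qquad\ell=kp,\qquad\nu=7J(1+\log_2 12J),\qquad\delta=\varepsilon/(12\nu).$$
We have not optimized the constants.

**Dumping snapshots.** The first routine is the dump operation of [14], run backwards in time and with matrix thresholds. Let $D_i$ be the diagonal projector onto coordinates $i,\dots,n$ of $\mathbb R^n$.

> **Algorithm 1: Dump$(X;H_1,\dots,H_n)$.** The input is a list $X$ with rows $b_1,\dots,b_n$ and matrices $H_1\succeq\dots\succeq H_n\succ0$.
>
> Start with the $n\times n$ matrix $P=0$. For $i=n,\dots,1$:
> 1. Set $P\leftarrow P+e_ie_i^\top$.
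> 2. While $\|PXH_i^{-1/2}\|_2>1$: take a top left singular vector $q$ of this matrix, emit the snapshot $q^\top X$ with the timestamp of $b_i$, and set $P\leftarrow P-qq^\top$.
> 3. Define the residual $Z_i=X^\top PX$.

**Lemma 2.** Dump emits at most $\sum_ib_iH_i^{-1}b_i^\top$ snapshots. For every $i$:

(a) $0\preceq Z_i\preceq H_i$, and the snapshots of rounds $i,\dots,n$ have Gram matrix $X^\top D_iX-Z_i$.

(b) For every $x$, the vector $D_iXx$ lies within distance $\|x\|_{H_i}$ of the span of the vectors $q$.

**Reducing a list.** The second routine takes a list $B$, a matrix $H_\circ$, a number $\omega>0$ and an integer $g\ge1$ such that
$$\operatorname{tail}_k(B^\top B)\le\omega,\qquad H_\circ\succeq\frac\omega kI,\qquad\ln\frac{\det(H_\circ+B^\top B)}{\det H_\circ}\le gk.\tag{2}$$
For the current list, with rows $b_i$, put $H_i=H_\circ+B^\top D_iB$ and $u_i=b_iH_i^{-1}b_i^\top$.

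> **Algorithm 2: Reduce$(B,H_\circ,\omega,g)$.**
> 1. *Thin.* Run Dump on $B$ with thresholds $\delta H_i$. Replace $B$ by the snapshots, together with $\operatorname{rank}Z_1$ rows of Gram matrix $Z_1$ that carry the earliest timestamp. Recompute $H_i$ and $u_i$.
> 2. *Cut.* Let $\Pi$ project onto the top $k$ right singular vectors of $B$. Give row $i$ the cost $u_i/(gk)+\|b_i(I-\Pi)\|^2/\omega$. Scan the rows, collecting them into pieces. When a row would raise the cost of the current piece above $1/(gp)$, close that piece, make the row a piece by itself, and start a new piece.
> 3. *Split.* For each piece $X$, let $K$ project onto the span of the top $2k$ left singular vectors of $X$ and the vectors $q$ found by Dump on $X$ with thresholds $H_i/p$. For a single row, take $K=1$. Put $U=KX$ and $Q=(I-K)X$, keeping the timestamps row by row.
> 4. *Dump the remainder.* Stack all the matrices $Q$ and run Dump with the constant threshold $\beta I$, where $\beta=\omega/(g\ell)$. Shrink its residual $Z_1$, and write the result as fewer than $\ell$ rows with the earliest timestamp.
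> 5. Return the rows of all pieces $U$ and the rows produced in step 4.

The rows from step 4 are stored explicitly. A piece $U$ is stored as a basis of its row space together with the coordinates of its rows.

**Lemma 3.** Under (2), the output $B'$ of Reduce uses only timestamps of $B$ and has the following properties.

(a) $B^\top B-B'^\top B'$ is flat.

(b) For every $s$ and $x$, with $H=H_\circ+B[s]^\top B[s]$,
$$\big|\|B[s]x\|^2-\|B'[s]x\|^2\big|\le\delta\|x\|_H^2+\frac5p\sqrt{\frac{\omega}{gk}}\,\|x\|\,\|x\|_H .$$

(c) $B'$ has at most $2g\ell$ explicit rows and at most $5gp$ pieces, each of rank at most $3k$. The pieces have at most $gk/\delta+\operatorname{rank}B$ rows in total.

**Data structures.** Zero rows are ignored. The other input rows are grouped into *segments* of consecutive rows. Segments occupy levels $0,\dots,J$, with at most two per level, and higher levels are older. A segment $S$ has true Gram matrix $M_S$. It stores $|S|$, $\operatorname{tr}M_S$, a list $B_S$, and a power of two $g_S$ called its *class*.

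Put $C_S=B_S^\top B_S$. The *weight* of $S$ and its computable estimate are
$$f(S)=\operatorname{tail}_k(M_S)+\mu|S|,\qquad w(S)=\operatorname{tail}_k(C_S)+\operatorname{tr}(M_S-C_S)+\mu|S|.$$
For the union of two segments, we use the concatenated list. The function $f$ is monotone and superadditive.

For $S$ on level $j$, let $G_S$ be the sum of $C_{S'}$ over all newer segments $S'$. Define
$$\lambda_S=\frac{\operatorname{tail}_k(G_S)+\omega_j}{k},\qquad\tau_S=\ln\frac{\det(G_S+C_S+\lambda_SI)}{\det(G_S+\lambda_SI)}.$$
Let $\bar g_S$ be the least power of two that is at least $\max\{1,\tau_S/k\}$. To *refresh* $S$ is to set $g_S\leftarrow\bar g_S$ and then
$$B_S\leftarrow\text{Reduce}(B_S,\;G_S+\lambda_SI,\;\omega_j,\;g_S).$$

**Update algorithm.**

> **Algorithm 3: Tail-FD Update$(a_T)$, for $a_T\ne0$.**
> 1. Let $S$ be the segment $\{a_T\}$, stored exactly, with class 1. Set $j=0$.
> 2. If level $j$ is nonempty and its newest segment $S'$ satisfies $w(S'\cup S)\le\omega_j$, merge $S$ into $S'$, refresh the result, and go to step 4.
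> 3. Otherwise append $S$ to level $j$. If the level now has three segments, remove the oldest. If $j=J$, discard the removed segment. If $j<J$, call it $S$, increase $j$, and return to step 2.
> 4. While some segment has $g_S>\bar g_S$, refresh it.

Step 4 terminates because each of its refreshes lowers a class.

**Query algorithm.** Let $\widehat M(s)$ be the Gram matrix of all stored rows with timestamp at least $s$. Truncate $\widehat M(T-N+1)$ to its top $k+\lceil k/\varepsilon\rceil$ eigenvalues, and return a matrix $B_W$ with this Gram matrix.

### 3.3 Analysis

**Theorem 3.1.** Tail-FD, run with $\varepsilon/4$ in place of $\varepsilon$, solves Problem 1 deterministically and returns $O(k/\varepsilon)$ rows. It stores
$$O\Big(\frac{kL}\varepsilon\,(d+kL\log 2L)\Big)$$
words. An update or query takes $O(d(kL/\varepsilon)^2)+\operatorname{poly}(k,1/\varepsilon,L)$ time and $O(dkL/\varepsilon)+\operatorname{poly}(k,1/\varepsilon,L)$ scratch words.

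Appendices A.1–A.3 prove Lemma 2, Lemma 3 and Theorem 3.1.

## 4 Small Ranks

The term $kL\log2L$ pays for thinning, whose errors do accumulate. For small $k$ it is cheaper to limit the number of distinct timestamps. We adapt the Loewner-order histogram of [1, Appendix A.3] for this purpose.

**Algorithm description.** Omit step 1 of Reduce. The arrival time of each nonzero row starts as a *checkpoint* of its segment. At the end of each update, repeat the following as long as possible. Find three consecutive checkpoints $a<b<c$ of one segment $S$ with
$$\widehat M(a)-\widehat M(c)\preceq\varepsilon\big(\widehat M(c)+\lambda_SI\big),\tag{3}$$
delete $b$, and change every timestamp $b$ to $a$. Finally, within each piece, replace the rows that share a timestamp by at most $3k$ rows with the same Gram matrix.

**Theorem 4.1.** With $\varepsilon$ scaled by an absolute constant, this variant solves Problem 1 deterministically in $O\big(\frac{kL}\varepsilon(d+k^2)\big)$ words. The other bounds of Theorem 3.1 are unchanged.

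The proof is in Appendix A.4.

## 5 Low-Rank Approximation

Write $\operatorname{cost}_A(P)=\|A(I-P)\|_F^2$ and $\mathrm{OPT}=\|A_W-[A_W]_k\|_F^2$.

**Corollary 5.1.** Suppose (1) holds with $\varepsilon\le1/8$. Then there is a real number $c$ such that every rank-$k$ orthogonal projector $P$ satisfies
$$|\operatorname{cost}_{A_W}(P)-\operatorname{cost}_{B_W}(P)-c|\le4\varepsilon\operatorname{cost}_{A_W}(P)+2\varepsilon\eta.$$
The projector onto the top $k$ right singular vectors of $B_W$ has cost at most $(1+8\varepsilon)\mathrm{OPT}+4\varepsilon\eta$ on $A_W$.

**Corollary 5.2.** For integer rows, (1) can be achieved deterministically with $\eta=0$ in $O\big(\frac k\varepsilon(d+k^2)\log2NR\big)$ words.

Both proofs are in Appendix A.5.

## 6 Space Lower Bound

Both bounds use geometrically scaled blocks, as in [4, 14]. They apply to randomized algorithms that answer each fixed query correctly with probability at least $2/3$. All entropies are conditioned on any public randomness.

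**Theorem 6.1 (Covariance Lower Bound).** Let $\varepsilon\le1/40$, $d\ge2k+2$ and $N\ge(kL/\varepsilon)^2$. Any algorithm for Problem 1 needs $\Omega(dkL/\varepsilon)$ bits, even if every row has squared norm exactly $R$.

*Proof.* Let $\mathcal F$ be a maximal subset of the spectral-norm unit ball of $\mathbb R^{k\times(d-k-1)}$ with pairwise distances greater than $1/2$. The balls of radius $1/2$ around its elements cover the unit ball. Comparing volumes gives $\log_2|\mathcal F|\ge k(d-k-1)\ge kd/2\ge2$.

For $X\in\mathcal F$ put $Z_X=[I_k,X]/\sqrt2$. Then $\|Z_X\|_2\le1$. The off-diagonal block of $Z_X^\top Z_X$ is $X/2$, so these Gram matrices are pairwise more than $1/4$ apart.

Let $h=\lceil L/2\rceil$, $m=\lfloor1/(40\varepsilon)\rfloor$, $n_0=\lceil\sqrt{2N}\rceil$ and $\gamma_i=2^i\eta$. The stream has blocks $i=h-1,\dots,0$, in that order, each made of $m$ rounds. A round of block $i$ draws an independent uniform $X\in\mathcal F$. For each row $z$ of $Z_X$, it sends $n_0$ copies of
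$$\Big(\sqrt{R-\gamma_i\|z\|^2/n_0},\ \ \sqrt{\gamma_i/n_0}\,z\Big).$$
This row is well defined because $\gamma_i\le\sqrt{2NR\eta}\le n_0R$. The stream has $hmkn_0\le N$ rows. Let $\Sigma$ be the memory state at its end.

Consider a round of block $i$, and a decoder who knows $\Sigma$ and all later rounds. The decoder appends copies of $(\sqrt R,0,\dots,0)$ until the window begins with this round, and then queries. Let $M'$ be the principal submatrix of $A_W^\top A_W$ on the last $d-1$ coordinates. We have
$$\|M'\|_2\le2m\gamma_i,\qquad\mathrm{OPT}\le\operatorname{tr}M'\le2mk\gamma_i.$$
So (1) determines $M'$ to spectral error $5\varepsilon m\gamma_i\le\gamma_i/8$. Subtracting the later rounds identifies $X$.

By Fano's inequality, $\Sigma$ carries at least $\frac23\log_2|\mathcal F|-1\ge kd/12$ bits about this round, given the later rounds. The chain rule gives $H(\Sigma)\ge hmkd/12=\Omega(dkL/\varepsilon)$. $\square$

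In particular, a factor $\log N$ is needed on normalized sequence-based windows, where the weaker guarantee of [14] costs only $O(d/\varepsilon)$.

**Theorem 6.2 (PCA Lower Bound).** Let $\varepsilon$ be at most a sufficiently small absolute constant, and let $L=\log_22NR$, $d\ge k/\varepsilon$ and $N\ge(kL/\varepsilon)^2$. In the time-based model, any algorithm that returns a rank-$k$ projector of cost at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ needs $\Omega(dkL/\varepsilon)$ bits.

This multiplies Woodruff's full-stream bound [11] by $L$, and the probing argument is in the spirit of that work. The proof is in Appendix A.6.

## 7 Conclusion

Tail-relative sketching over sliding windows costs one logarithmic factor more than FD, up to the word size, once $d\ge k\min\{k,L\log2L\}$. For smaller $d$, our bounds differ by a further factor of at most $O(\min\{k,L\log2L\})$, and we do not know whether it is needed. The results concern space in exact arithmetic. Our update time is larger than that of [14, 15], the output is not a subset of the input rows as it is in [1], and we have not run experiments.

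## A Appendix

### A.1 Proof of Lemma 2

Each $q$ is a unit vector in the range of $P$, so $P$ remains an orthogonal projector. After round $i$ it equals $D_i-\sum qq^\top$, where the sum runs over the vectors found so far. Together with the stopping rule, this gives (a).

For (b), the vector $D_iXx-PXx$ lies in the span of the vectors $q$, and $\|PXx\|^2=x^\top Z_ix\le\|x\|_{H_i}^2$.

To count snapshots, use the nonnegative potential $\|PXH_i^{-1/2}\|_F^2$, which starts at zero. Passing from $H_{i+1}$ to $H_i$ does not increase it. Adding $e_ie_i^\top$ to $P$ increases it by $b_iH_i^{-1}b_i^\top$. Each snapshot decreases it by more than 1. $\square$

### A.2 Proof of Lemma 3

Put $H_{n+1}=H_\circ$. Since $\det H_{i+1}=(1-u_i)\det H_i$, condition (2) gives
$$\sum_iu_i\le\sum_i\ln\frac{\det H_i}{\det H_{i+1}}\le gk.\tag{4}$$

*Step 1.* By Lemma 2 and (4), at most $gk/\delta+\operatorname{rank}B$ rows remain. The total Gram matrix is unchanged, so (2) and (4) also hold for the thinned list. The Gram matrix of $B[s]$ decreases by a matrix between $0$ and $\delta H$. This accounts for the first term of (b). It also shows that thinning can only decrease $H$. So it suffices to bound the remaining error using the thinned list.

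*Step 2.* The total cost is at most 2. Each closing event uses up cost greater than $1/(gp)$ and creates at most two pieces. So there are at most $4gp+1\le5gp$ pieces. A piece $X$ with more than one row satisfies
$$\sum_{i\in X}u_i\le k/p,\qquad\operatorname{tail}_k(X^\top X)\le\omega/(gp).$$

*Step 3.* For such a piece, Dump finds at most $k$ vectors, so $\operatorname{rank}U\le3k$. The range of $K$ contains the top $2k$ left singular vectors of $X$. Therefore
$$\|Q\|_2^2\le\operatorname{tail}_k(X^\top X)/k\le\beta,\qquad\|Q\|_F^2\le\operatorname{tail}_k(X^\top X).$$
For a single row, $Q=0$. By superadditivity, $\sum\|Q\|_F^2\le\omega$ over all pieces.

Since $U^\top Q=0$, we have $X^\top X=U^\top U+Q^\top Q$. Thus splitting changes the Gram matrix of $B[s]$ only through a piece that $B[s]$ contains in part. There is at most one such piece. Let $D$ select its rows that belong to $B[s]$. Then
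$$\|DXx\|^2-\|DUx\|^2-\|DQx\|^2=2\langle DXx,Qx\rangle-2\|DQx\|^2.$$
The vector $Qx$ is orthogonal to the range of $K$. By Lemma 2(b),
$$|\langle DXx,Qx\rangle|\le\|(I-K)DXx\|\,\|Qx\|\le\frac{\|x\|_H}{\sqrt p}\cdot\sqrt\beta\,\|x\|.$$
So the error of this step is at most $2\sqrt{\beta/p}\,\|x\|\|x\|_H+2\beta\|x\|^2$.

*Step 4.* Dump emits at most $\omega/\beta=g\ell$ snapshots, and fewer than $\ell$ further rows are added. This completes (c). The shrink is the only operation of Reduce that changes the total Gram matrix, which proves (a). In this step, each suffix loses a matrix between $0$ and $\beta I$.

Finally, $\sqrt{\beta/p}=\frac1p\sqrt{\omega/(gk)}$. Since $H\succeq(\omega/k)I$, we also have $\beta\|x\|^2\le\frac1p\sqrt{\omega/(gk)}\,\|x\|\|x\|_H$. Adding the errors proves (b). $\square$

### A.3 Proof of Theorem 3.1

We establish the shape of the histogram, bound the classes, and then sum the errors.

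**Lemma 4.** The following hold at every refresh and at the end of every update.

(a) For each segment $S$, the matrix $M_S-C_S$ is flat. If $S$ is on level $j$, then $f(S)\le\omega_j$. Every call to Reduce satisfies (2).

(b) If $S$ is on level $j\ge1$, the input rows newer than $S$ have weight greater than $\omega_j/4$.

(c) A segment takes part in at most six merges on any one level. Segments on level 0 are single rows and are never refreshed.

(d) No discarded row belongs to the window.

*Proof.* We prove (a) by induction. Flatness is preserved by concatenation and by Lemma 3(a). For a segment, or a union of two, flatness and Lemma 1 give
$$f(S)\le w(S)\le f(S)+k\|M_S-C_S\|_2\le2f(S).$$
So a merge on level $j$ produces weight at most $\omega_j$. A single row has weight $\omega_0$, and promotion only raises the allowed weight. Condition (2) follows from $C_S\preceq M_S$ and the definitions of $\lambda_S$ and $\bar g_S$.

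Two successive segments of level $j$ failed the merge test when the later one was appended. Their union therefore has weight greater than $\omega_j/2$, and this persists as the later one grows. Once a level has promoted a segment, it always retains two. This proves (b).

A segment on level $j\ge1$ is a union of successive segments from level $j-1$. Eight of them would contain four disjoint pairs, each of weight greater than $\omega_j/4$, contradicting (a). So there are at most seven. On level 0, two rows have weight at least $2\mu>\omega_0$, so no merge occurs and every class is 1. This proves (c).

When a segment is discarded, the two remaining on level $J$ have joint weight greater than $\omega_J/2\ge2NR$. A window has weight at most $NR+\eta\le2NR$. So these two segments already contain an expired row, which proves (d). $\square$

**Lemma 5.** At the same moments, $\sum_S\tau_S\le6kJ$. Consequently every class is at most $12J$, and $\sum_Sg_S=O(J)$ at the end of every update.

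*Proof.* Number the segments $1,\dots,m$ from newest to oldest. Then $G_1=0$, $G_{i+1}=G_i+C_i$, and $\lambda_1\le\dots\le\lambda_m$. Put
$$\lambda_{m+1}=\max\{\lambda_m,\operatorname{tr}(G_{m+1})/k\},\qquad\Phi(G,\lambda)=\ln\det(I+G/\lambda).$$
We have $\tau_i=\Phi(G_{i+1},\lambda_i)-\Phi(G_i,\lambda_i)$ and $\Phi(G_{m+1},\lambda_{m+1})\le k$.

By Lemma 4(a), $\operatorname{tail}_{2k}(G_{i+1})\le\operatorname{tail}_k(G_i)+\operatorname{tail}_k(C_i)\le k\lambda_i$. For $\lambda\ge\lambda_i$, summing over the eigenvalues $\sigma$ of $G_{i+1}$ gives
$$-\frac{\partial\Phi(G_{i+1},\lambda)}{\partial\ln\lambda}=\sum_\sigma\frac{\sigma}{\sigma+\lambda}\le2k+k.$$
Hence $\Phi(G_{i+1},\lambda_i)\le\Phi(G_{i+1},\lambda_{i+1})+3k\ln(\lambda_{i+1}/\lambda_i)$. Telescoping yields
$$\sum_i\tau_i\le k+3k\ln(\lambda_{m+1}/\lambda_1).$$

A segment on level $j$ has at most $2^j$ input rows, so $k\lambda_{m+1}\le5\cdot2^JR$. Also $k\lambda_1\ge\mu$ and $R/\mu\le2^{J-2}$. Thus $\lambda_{m+1}/\lambda_1\le2^{2J+1}$, and the sum is at most $6kJ$ because $J\ge2$.

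The remaining claims follow from $\bar g_S\le2\max\{1,\tau_S/k\}$ and the stopping rule of step 4 of Algorithm 3. $\square$

Let $M(s)$ and $f(s)$ be the Gram matrix and the weight of all input rows received so far with arrival time at least $s$. Put
$$\Lambda(s)=M(s)+\frac{f(s)}kI.$$
For fixed $s$, all three are nondecreasing as the stream advances.

**Lemma 6.** As long as no segment containing a row of time at least $s$ has been discarded,
$$-\varepsilon\Lambda(s)\preceq M(s)-\widehat M(s)\preceq\varepsilon\Lambda(s).$$

*Proof.* Fix $s$. The difference $M(s)-\widehat M(s)$ starts at zero and changes only at refreshes, so we use induction over refreshes. Say that a refresh *straddles* $s$ if its segment has input rows both before $s$ and at or after $s$. Refreshes of segments wholly before $s$ contribute nothing.

*Segments wholly at or after $s$.* These refreshes contribute a flat matrix $\Delta$ in total. Their segments are pairwise nested or disjoint. For each maximal one $S$, the contributions inside $S$ sum to the value of $M_S-C_S$ after the last refresh of $S$, which is at most $M_S$. So $\Delta\preceq M(s)$, and Lemma 1 gives
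$$0\preceq\Delta\preceq\frac{2f(s)}\ell I\preceq\frac2p\Lambda(s).$$

*Straddling refreshes.* Consider one on a segment $S$ of level $j$. We have $G_S\preceq M(s)$, and $\omega_j<4f(s)$ by Lemma 4(b). Hence $k\lambda_S\le5f(s)$. By the induction hypothesis, the matrix $H$ of Lemma 3(b) satisfies
$$H=\widehat M(s)+\lambda_SI\preceq M(s)+\Lambda(s)+\frac{5f(s)}kI\preceq6\Lambda(s).\tag{5}$$
The bounds on $H$ and $\omega_j$ remain true with the later, larger values of $\Lambda(s)$ and $f(s)$.

Every straddling refresh acts on the segment that contains the first input row at or after $s$. By Lemma 4(c), those on one level fall into at most seven runs, with a new run starting at each merge. Within a run, the classes are strictly decreasing powers of two, each at most $12J$. So there are at most $\nu$ straddling refreshes in all. Summing one geometric series over the classes and another over the levels gives
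$$\sum_{\text{straddling}}\sqrt{\frac{\omega_j}{gk}}\le7\Big(\frac1{1-2^{-1/2}}\Big)^2\sqrt{\frac{4f(s)}k}\le164\sqrt{\frac{f(s)}k}.$$

Now $\sqrt{f(s)/k}\,\|x\|\le\|x\|_{\Lambda(s)}$. By Lemma 3(b) and (5), the total error in direction $x$ is at most
$$\Big(6\nu\delta+\frac{5\cdot164\sqrt6+2}p\Big)\|x\|_{\Lambda(s)}^2\le\Big(\frac\varepsilon2+\frac{2011}p\Big)\|x\|_{\Lambda(s)}^2\le\varepsilon\|x\|_{\Lambda(s)}^2.\qquad\square$$

**Error of a query.** Take $s=T-N+1$. Lemma 6 applies by Lemma 4(d), and $f(s)\le\mathrm{OPT}+\eta$. The largest eigenvalue removed by the truncation is at most
$$(1+\varepsilon)\frac{\mathrm{OPT}}{\lceil k/\varepsilon\rceil}+\frac{\varepsilon f(s)}k\le\frac{3\varepsilon f(s)}k.$$
So (1) holds with $4\varepsilon$ in place of $\varepsilon$.

**Space.** By Lemma 3(c), a segment stores at most $17g_S\ell$ vectors of dimension $d$. By Lemma 5 there are $O(\ell J)$ such vectors in total, and every input to Reduce has rank $O(\ell J)$. The pieces of all $O(J)$ segments therefore have $O(kJ/\delta+\ell J^2)$ rows, each taking $O(k)$ words. Since $1/\delta=O(J\log J/\varepsilon)$, the total is $O\big(\frac{kL}\varepsilon(d+kL\log2L)\big)$.

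**Time and scratch space.** At the start of an operation, compute an orthonormal basis for the span of the $O(\ell J)$ stored vectors and the new row. This takes $O(d\ell^2J^2)$ time, as does converting the results back. Every other step works inside this span, on matrices of size $\operatorname{poly}(k,1/\varepsilon,L)$. An update makes $O(J\log J)$ refreshes. $\square$

### A.4 Proof of Theorem 4.1

Assume $\varepsilon\le1/32$. Without thinning, Lemma 3 still holds except for its bound on the number of rows. The first and last checkpoints of a segment are never deleted. The new operations change no $C_S$, and they do not change $\widehat M(s)$ at any surviving checkpoint $s$. So Lemmas 4 and 5 still hold, and Lemma 6 holds at surviving checkpoints.

**Space.** If a triple violates (3), then
$$\det(\widehat M(a)+\lambda_SI)>(1+\varepsilon)\det(\widehat M(c)+\lambda_SI).$$
Across $S$, the logarithm of this determinant varies by at most $\tau_S$. So $S$ retains $O(1+\tau_S/\varepsilon)$ checkpoints, and there are $O(kJ/\varepsilon)$ in total.

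The pieces cover successive time ranges. Hence the number of occupied pairs (piece, timestamp) is at most the number of pieces plus the number of checkpoints, which is $O(kJ/\varepsilon)$. Each pair takes $O(k^2)$ words. The $d$-dimensional vectors take $O(d\ell J)$ words as before.

**Error.** Consider the moment when a deletion makes $a$ and $c$ adjacent, in a segment $S$ of level $j\ge1$. Put $C=M(a)-M(c)$. The argument for (5) gives $\widehat M(c)+\lambda_SI\preceq6\Lambda(c)$. Lemma 6 at $a$ and $c$, together with (3), then gives $C\preceq8\varepsilon\Lambda(a)$. Since $\Lambda(a)=M(c)+C+f(a)I/k$,
$$C\preceq11\varepsilon\big(M(c)+f(a)I/k\big).\tag{6}$$

We next compare $f(a)$ with $f(c)$. Let $P$ and $P'$ project onto the top $k$ eigenvectors of $M(c)$ and $C$. Let $P+Q$ project onto the sum of their ranges, so that $Q$ is a projector of rank at most $k$ orthogonal to $P$. Then
$$\operatorname{tail}_k(M(a))\le\operatorname{tr}\big((I-P)M(a)\big)\le\operatorname{tail}_k(M(c))+\operatorname{tr}(QC)+\operatorname{tail}_k(C).$$
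By (6), $\operatorname{tr}(QC)\le\frac12(f(c)+f(a))$. The rows of times $[a,c)$ lie in $S$, so their weight is at most $\omega_j<4f(c)$. Adding the terms in $\mu$ gives
$$f(a)\le5f(c)+\tfrac12\big(f(c)+f(a)\big).$$
Thus $f(a)\le11f(c)$, and (6) yields $C\preceq121\varepsilon\Lambda(c)$. This persists, because $C$ is fixed and $\Lambda(c)$ only grows.

Now let a nonzero window start at $s$, and let $c$ be the first checkpoint at or after $s$. Then $\widehat M(s)=\widehat M(c)$. Either $M(s)=M(c)$, or $0\preceq M(s)-M(c)\preceq C$ for a gap as above. So Lemma 6 holds at $s$ with $122\varepsilon$ in place of $\varepsilon$. For a zero window the output is zero. Truncation and running time are handled as in Appendix A.3. $\square$

### A.5 Proofs of Corollaries 5.1 and 5.2

*Corollary 5.1.* Let $E=A_W^\top A_W-B_W^\top B_W$, let $P^*$ be optimal for $A_W$, and put $c=\operatorname{tr}(E(I-P^*))$. Let $V$ project onto the sum of the ranges of $P$ and $P^*$. Then
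$$\operatorname{cost}_{A_W}(P)-\operatorname{cost}_{B_W}(P)-c=\operatorname{tr}(E(V-P))-\operatorname{tr}(E(V-P^*)).$$
Both $V-P$ and $V-P^*$ are projectors of rank at most $k$. Sum (1) over orthonormal bases of their ranges. The two traces are at most $\varepsilon(\operatorname{cost}_{A_W}(P)+\mathrm{OPT}+\eta)$ and $\varepsilon(2\,\mathrm{OPT}+\eta)$ in absolute value, which proves the first claim.

If $P$ is optimal for $B_W$, the first claim gives $(1-4\varepsilon)\operatorname{cost}_{A_W}(P)\le\mathrm{OPT}+2\varepsilon\eta$. This proves the second. $\square$

*Corollary 5.2.* We split into two cases by rank, following [1, Section 2].

Run Theorem 4.1 with accuracy $\varepsilon/2$ and $\eta=1/(NR)$. Suppose $A_W$ has rank $r>2k$. The product of the nonzero eigenvalues of $A_W^\top A_W$ is a positive integer, and each is at most $NR$. So the $(k+1)$-th eigenvalue is at least $(NR)^{-k/(r-k)}\ge\eta$. Hence $\eta\le\mathrm{OPT}$, and the floor is absorbed.

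For smaller rank, keep a second structure. It stores $M(s)$ exactly at its own checkpoints, which start as the arrival times of nonzero rows. Drop a checkpoint when it expires or when $\operatorname{rank}M(s)>2k$, and remember the latest one dropped for rank. Delete the middle one of three consecutive checkpoints $a<b<c$ whenever $M(a)\preceq(1+\varepsilon)M(c)$. This inequality persists as rows arrive, and it forces equal ranks. So the remembered time tells us whether the window has rank at most $2k$. If it does, the first checkpoint in the window gives a $(1+\varepsilon)$ spectral approximation.

The stored matrices have nested ranges, so they share a basis of at most $2k$ vectors and take $O(k^2)$ words each. To count them, add rows backwards in time and follow the product of the nonzero eigenvalues. A row that raises the rank multiplies this product by its squared distance to the previous range. These distances multiply to a nonzero integer Gram determinant, which is at least 1. The factors of all other rows are at least 1 each, and so multiply to at most $(NR)^{2k}$. Each surviving triple spans a rank increase or a factor greater than $1+\varepsilon$. Hence there are $O(\frac k\varepsilon\log2NR)$ checkpoints. $\square$

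### A.6 Proof of Theorem 6.2

We use two absolute constants: first a large power of two $K$, and then a small $c\le1/(6K)$. Assume $\varepsilon\le c$. Put $m=\lfloor c/\varepsilon\rfloor$, $d'=\lfloor d/2\rfloor$ and $h=\lceil L/2\rceil$, so that $mk\le d'$.

**The instance.** A uniformly random $a\times b$ sign matrix has spectral norm $O(\sqrt a+\sqrt b)$ with probability at least $1/2$ [8, Theorem 4.4.5]. So for an absolute constant $c_0$, at least half of the $mk\times d'$ matrices with entries $\pm1/\sqrt{d'}$ have norm at most $c_0$. Draw $X_0,\dots,X_{h-1}$ independently and uniformly from these. Let $V_i=[I_{mk},X_i]$, padded with zero columns to width $d$. Send the rows of $2^{i/2}V_i$ for $i=h-1,\dots,0$, and let $\Sigma$ be the resulting state.

Every vector used here and below has a squared norm that is a power of two. If it exceeds the largest power of two $R'\le R$, we send the vector as several equal rows of squared norm $R'$ with the same Gram matrix. Each vector needs at most $3K\sqrt N$ rows. Including the $k$ probes below, the total is at most $6Khmk\sqrt N\le N$.

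**Decoding.** Divide the first $mk$ coordinates into $m$ groups of size $k$. Fix a block $i$ and a group, and let $E$ project onto the coordinates of that group. The decoder knows $\Sigma$ and $X_0,\dots,X_{i-1}$. It appends $k$ probe vectors with Gram matrix $2^iKE$. It then appends zero rows until the window begins with block $i$, and queries. Now
$$M:=2^{-i}A_W^\top A_W=KE+M_0,\qquad M_0=\sum_{i'\le i}2^{i'-i}V_{i'}^\top V_{i'}.$$
Here $\|M_0\|_2\le c_1:=2(1+c_0^2)$ and $\operatorname{tail}_k(M)\le\operatorname{tr}M_0\le4mk$.

Let $P^*$ project onto the top $k$ eigenvectors of $M$. The $k$-th eigenvalue is at least $K$, and the next is at most $c_1\le K/2$. So every rank-$k$ projector $P$ satisfies
$$\operatorname{tr}(M(P^*-P))=\operatorname{tr}(MP^*(I-P))-\operatorname{tr}(M(I-P^*)P)\ge\frac K2\big(k-\operatorname{tr}PP^*\big)=\frac K4\|P-P^*\|_F^2.$$
For $P=E$ the left side is at most $c_1k$. For a correct output $P$ it is at most $\varepsilon(4mk+1)\le5ck$. Therefore, with $\Gamma=P^*-E$,
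$$\|\Gamma\|_F^2\le4c_1k/K,\qquad\|P-P^*\|_F^2\le20ck/K.$$

Multiply $MP^*=P^*M$ by $E$ on the left and by $I-E$ on the right. This gives
$$KEP^*(I-E)=EM_0(I-E)+E(\Gamma M_0-M_0\Gamma)(I-E).$$
Consequently,
$$\|KEP(I-E)-EM_0(I-E)\|_F\le2c_1\sqrt{4c_1k/K}+\sqrt{20cKk}\le\sqrt k/4,$$
where the last inequality fixes our choice of $K$ and then of $c$.

The matrix $EM_0(I-E)$ contains the group's $k$ rows of $\sum_{i'\le i}2^{i'-i}X_{i'}$. The decoder subtracts the known terms and rounds to signs. Each wrong sign contributes at least $1/d'$ to the squared error. So at most $kd'/16$ of the group's $kd'$ signs are wrong.

**Counting information.** The decoder succeeds with probability at least $2/3$. Let $H_2$ denote binary entropy. Given $\Sigma$ and $X_0,\dots,X_{i-1}$, the signs of one group have entropy at most
$$1+\big(\tfrac23H_2(\tfrac1{16})+\tfrac13\big)kd'\le1+0.56\,kd'.$$
On the other hand, $X_i$ has entropy at least $mkd'-1$ and is independent of the other blocks. So $\Sigma$ carries at least $m(0.44\,kd'-1)-1=\Omega(mkd)$ bits about $X_i$, given $X_0,\dots,X_{i-1}$. The chain rule over the $h$ blocks gives $H(\Sigma)=\Omega(dkL/\varepsilon)$. $\square$
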